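\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{A note on distributions whose conditional covariance matrices have low-rank structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
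\maketitle

\begin{abstract}
Jaworski and Pitera showed that conditioning an elliptical random vector on a linear combination of its margins changes the covariance matrix only by a scalar factor and a term of rank one. We extend their formula to $p$ linear combinations and to vectors which are elliptical up to $m$ arbitrary factors, where the rank becomes $p+m$. Our main result is the converse: for a vector with a density in $\bR^n$, a rank bound $r\le n-2$ alone forces this structure, with $m=r-p$, whenever $r<2p$. For $r=2p$ the same is true if the distribution is determined by its moments. Both restrictions are sharp. In the rank-one case we show that the tail covariance matrices already characterise ellipticity.
\end{abstract}

\section{Introduction}

Let $X$ be an $n$-dimensional random vector with positive definite covariance matrix $\Sigma$, and let $Y$ be a non-zero linear combination of its margins. Jaworski and Pitera \cite[Theorem 4.1]{JP17} proved that if $X$ is elliptical, then for every event $B=\{Y\in B_1\}$ of positive probability
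\begin{equation}\label{eq:JP}
\Var[X\,|\,B]=k(B)\Sigma+\bigl(\Var[Y\,|\,B]-k(B)\Var[Y]\bigr)\beta\beta^T,
\end{equation}
where $k(B)$ is a scalar and $\beta$ is the vector of regression coefficients of $X$ on $Y$. In this note we determine how far a reduction of this kind can reach.

We let $Y$ be $p$-dimensional and we let $X$ be \emph{$m$-elliptical}, that is, elliptical up to $m$ linear factors with an arbitrary distribution. An analogue of \eqref{eq:JP} then holds, with a second term of rank at most $p+m$. Next, we discard the formula and keep only its shape. Suppose that $X$ has a density and that, for all $Y$ and $B$,
\begin{equation}\label{eq:shape}
\Var[X\,|\,B]=(\text{a scalar})\cdot\Sigma+(\text{a matrix of rank at most }r),
\end{equation}
where $p\le r\le n-2$. Nothing is assumed about the scalar, the eigenvectors of the second term, or the conditional means. We prove the following trichotomy.
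\begin{enumerate}[-]
\item If $r<2p$, then \eqref{eq:shape} holds if and only if $X$ is $(r-p)$-elliptical.
\item If $r=2p$, the same is true when $X$ is determined by its moments, but not in general.
\item If $r>2p$, then \eqref{eq:shape} holds for some strongly log-concave vectors with no symmetry at all.
\end{enumerate}
The range $r\le n-2$ is the full one, since \eqref{eq:shape} is always true for $r=n-1$. For $p=r=1$ we also show that it suffices to test \eqref{eq:shape} on the tails $\{Y>t\}$, with no density required.

Formula \eqref{eq:JP} goes back, in the normal case, to \cite{JP16}; see \cite{BJP} for a recent continuation. Later work has computed truncated and tail moments for elliptical \cite{LMS}, selection elliptical \cite{GML} and skew-elliptical \cite{ZY} families, and for normal mean-variance mixtures \cite{KK}. These papers pass from a model to a formula. Our extension of \eqref{eq:JP} is of the same kind, and its proof is the symmetry argument of \cite{JP17}. The main contribution of this note is the opposite implication. Its closest predecessor known to us is the theorem of Eaton \cite{Eaton}: a centred vector is spherical if and only if $\bE[v^TX\,|\,u^TX]=0$ for all orthogonal $u,v$. A geometric relative is the result of \cite{MRS} that a function on the sphere with isotropic restrictions to all equators is constant. In both results the distinguished direction is prescribed in advance, and the conclusion is full rotational symmetry. We are not aware of an earlier characterisation by the rank alone, or of the threshold $r=2p$. Approximate statements for most directions in high dimension, as in \cite{SL}, concern a different regime.

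In finance, $Y$ is a collection of portfolios, and \eqref{eq:shape} says that stressing them rescales all risks and creates at most $r$ additional covariance factors. Our results identify the models with this behaviour. For instance, among distributions with a density and an exponential moment in dimension $n\ge4$, two factors suffice for every single portfolio exactly in the $1$-elliptical case.

The note has the following structure. Section~\ref{sec:prel} fixes the notation and Section~\ref{sec:K} extends the $K$-invariant of \cite{JP17}. Section~\ref{sec:main} contains the formula (Theorem~\ref{th:formula}) and the main result (Theorem~\ref{th:main}). Section~\ref{sec:sharp} shows that the latter is sharp. In Section~\ref{sec:tail} we treat tail covariance matrices and the normal case.

\section{Preliminaries}\label{sec:prel}

Throughout, $X$ has mean $\mu$ and a finite, positive definite covariance matrix $\Sigma$, and $Z:=\Sigma^{-1/2}(X-\mu)$. We call $X$ \emph{standardised} if $X=Z$. A \emph{$p$-dimensional benchmark} is a vector $Y=aX$, where $a$ is a $p\times n$ matrix of rank $p$. A \emph{conditioning set} for $Y$ is an event $B=\{Y\in B_1\}$, with $B_1$ Borel and $\bP[B]>0$. We write $\bE_B$ and $\Var_B$ for the mean and the covariance matrix given $B$, and $P_E$ for the orthogonal projection onto a subspace $E$. Transposition never includes complex conjugation.

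\begin{definition}
A subspace $L\subseteq\bR^n$ is an \emph{axis} of $X$ if $OZ\stackrel{d}{=}Z$ for every orthogonal matrix $O$ which fixes $L$ pointwise. We say that $X$ is \emph{$m$-elliptical} if it has an axis $L$ of dimension $m$. The coordinates of $P_LZ$ in a basis of $L$ are then called the \emph{factors}.
\end{definition}

Every subspace containing an axis is an axis, and $0$-elliptical means elliptical. Up to an invertible affine map, an $m$-elliptical vector is one of the form $(T,RU)$, where $T\in\bR^m$ and $R\ge0$ have an arbitrary joint distribution, and $U$ is independent of $(T,R)$ and uniform on the unit sphere of $\bR^{n-m}$. Indeed, such a vector keeps its form when it is standardised, and standardised versions of affinely equivalent vectors differ by an orthogonal map. Normal mean-variance mixtures are $1$-elliptical, and selection elliptical vectors with $m$ selection variables are $m$-elliptical. This class is known in portfolio separation theory; see \cite{Cham} for $m=1$ and \cite{Fram} for general $m$.

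We use a slightly weaker form of \eqref{eq:shape}, in which $\Sigma$ may be replaced by another matrix.

\begin{definition}
We say that $X$ has \emph{property $(R_{p,r})$} if for every $p$-dimensional benchmark $Y$ there is a positive definite matrix $S$, possibly depending on $Y$, such that for every conditioning set $B$ for $Y$
\[
\rank\bigl(\Var_B[X]-kS\bigr)\le r\qquad\text{for some }k\in\bR .
\]
\end{definition}

This property is invariant under invertible affine maps of $X$. We will also need a fact about axes.

\begin{lemma}\label{lem:axes}
Let $r\le n-2$. Suppose that for all $(\xi_1,\dots,\xi_p)$ in a non-empty open subset of $(\bR^n)^p$ there is an axis of dimension at most $r$ containing $\xi_1,\dots,\xi_p$. Then there is an axis of dimension at most $r-p$.
\end{lemma}

\begin{proof}
Let $\cS$ be the set of unit vectors $v$ such that the reflection in $v^\perp$ preserves the law of $Z$. It is closed and invariant under all orthogonal maps preserving this law. Call a subspace $V$ \emph{round} if $\dim V\ge2$ and its unit sphere lies in $\cS$. As reflections generate the orthogonal group, this means that $V^\perp$ is an axis of dimension at most $n-2$. Composing two reflections, we see that
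\begin{itemize}
\item[$(*)$] if the angle between $v,v'\in\cS$ is an irrational multiple of $\pi$, then $\spn(v,v')$ is round.
\end{itemize}
Let $V$ be round and let $u\in\cS\setminus(V\cup V^\perp)$. As $v$ runs over the unit sphere of $V$, the angle between $u$ and $v$ fills an interval, so $(*)$ applies to $u$ and some such $v$. The images of the circle through $u$ and $v$ under the orthogonal group of $V$ cover a neighbourhood of $v$ in the unit sphere of $V+\bR u$. Applying $(*)$ to each great circle through $v$, we find that $V+\bR u$ is round.

Hence $\cS\subseteq V\cup V^\perp$ for every maximal round $V$. Distinct maximal round subspaces are therefore orthogonal, and there are finitely many of them. Denote their orthogonal complements by $L^{(s)}$. Every axis of dimension at most $n-2$ contains some $L^{(s)}$. Choose a tuple from the given open set such that $L^{(s)}+\spn(\xi_1,\dots,\xi_p)$ has dimension $\min(n,\dim L^{(s)}+p)$ for every $s$. For some $s$ this dimension is at most $r<n$, so $\dim L^{(s)}\le r-p$.
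\end{proof}

\section{$K$-invariant}\label{sec:K}

Let $X$ have an $m$-dimensional axis $L$ and let $Y=aX$ be a $p$-dimensional benchmark. Let $E$ be the range of $\Sigma^{1/2}a^T$, and put $q:=\dim(E+L)\le p+m$ and $P:=P_{E+L}$. We assume that $q<n$. The \emph{extended benchmark} $W$ is the $q$-dimensional vector obtained by appending to $Y$ the factors and deleting the affinely dependent coordinates. It is an invertible affine function of $PZ$, and every conditioning set for $Y$ is one for $W$.

\begin{definition}
The \emph{$K$-invariant} of a conditioning set $B$ for $W$ is
\[
k(B):=\frac{1}{n-q}\,\bE_B\bigl[\,|Z-PZ|^2\,\bigr].
\]
\end{definition}

The law of $Z$ given $B$ is invariant under the orthogonal group of $(E+L)^\perp$. Hence $k(B)=\bE_B[(v^TZ)^2]$ for every unit vector $v\perp E+L$. For $m=0$ and $p=1$ this is the invariant of \cite{JP17}. As in that paper, it can be computed without the $n$-dimensional vector.

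\begin{proposition}\label{pr:K}
Suppose that $Y$ is not an affine function of the factors. Take a unit vector $e\in(E+L)\cap L^\perp$, and put $V:=e^TZ$ (an affine function of $W$) and $\gamma:=\Cov[W,V]$. Then, for $B=\{W\in B_1\}$,
\begin{equation}\label{eq:zero}
k(B)=\frac{1}{\bP[B]}\,\bE\Bigl[V^2\int_0^1\1_{B_1}(W-uV\gamma)\,du\Bigr].
\end{equation}
\end{proposition}

\begin{proof}
Take a unit vector $v\perp E+L$. Rotations of the plane $\spn(e,v)$ preserve the law of $Z$ and do not change $W_0:=W-V\gamma$. For a continuous $g$ and $\rho\ge0$, integration by parts gives
\[
\int_0^{2\pi}\rho^2\sin^2\omega\;g(\rho\cos\omega)\,d\omega
=\int_0^{2\pi}\rho^2\cos^2\omega\int_0^1g(u\rho\cos\omega)\,du\,d\omega .
\]
We average over the rotations and use this with $g(s)=f(W_0+s\gamma)$, where $f$ is bounded and continuous. We get
\[
\bE[(v^TZ)^2f(W)]=\bE\Bigl[V^2\int_0^1f(W_0+uV\gamma)\,du\Bigr].
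\]
Both sides are integrals of $f$ against finite measures, so we may take $f=\1_{B_1}$. It remains to replace $u$ by $1-u$.
\end{proof}

For $m=0$ and $p=1$, the expectation in \eqref{eq:zero} is a probability under the zero-bias transform \cite{GR} of the law of $V$. This recovers the tail density representation \cite[Proposition 3.2]{JP17} without assuming a density.

\section{Conditional variance/covariance matrices}\label{sec:main}

We begin with the extension of \eqref{eq:JP}, which is the case $m=0$, $p=1$ of the following theorem.

\begin{theorem}\label{th:formula}
Let $X$ be $m$-elliptical and let $W$ be the extended benchmark of Section~\ref{sec:K}. Then, for every conditioning set $B$ for $W$,
\begin{equation}\label{eq:formula}
\Var_B[X]=k(B)\Sigma+\beta\bigl(\Var_B[W]-k(B)\Var[W]\bigr)\beta^T,
\end{equation}
where $\beta:=\Cov[X,W]\Var[W]^{-1}$. In particular, if $p+m<n$, then $X$ has property $(R_{p,p+m})$ with $S=\Sigma$.
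\end{theorem}

\begin{proof}
Given $B$, the law of $Z$ is invariant under the orthogonal group of $(E+L)^\perp$. Thus $Z-PZ$ is conditionally centred and uncorrelated with $PZ$, and
\[
\Var_B[Z]=\Var_B[PZ]+k(B)(\Id-P).
\]
The vector $\Sigma^{1/2}PZ$ is the linear regression $\beta(W-\bE[W])$ of $X-\mu$ on $W$. In particular, $\Sigma^{1/2}P\Sigma^{1/2}=\beta\Var[W]\beta^T$. Multiplying the display by $\Sigma^{1/2}$ on both sides gives \eqref{eq:formula}.
\end{proof}

Our main result says that for $r\le2p$ Theorem~\ref{th:formula} accounts for all distributions with low-rank structure, subject to a moment condition at the endpoint.

\begin{theorem}\label{th:main}
Let $X$ have a density and let $1\le p\le r\le n-2$. Assume that
\begin{enumerate}[1)]
\item $r<2p$, or
\item $r=2p$, all moments of $X$ are finite, and they determine its distribution.
\end{enumerate}
Then $X$ has property $(R_{p,r})$ if and only if it is $(r-p)$-elliptical. In that case its conditional covariance matrices are given by \eqref{eq:formula}.
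\end{theorem}

One implication is Theorem~\ref{th:formula}. For the other we assume, until the end of this section, that $X$ is standardised, has a density, and has property $(R_{p,r})$ with $r\le\min(2p,n-2)$.

We first study a single benchmark. For a $p$-dimensional subspace $E$, let $Y$ be the vector of coordinates of $P_EX$ and put
\[
H(E):=\{\bE[f(Y)X]: f\text{ bounded and Borel}\}.
\]
This linear space is closed, so it contains $\bE[f(Y)X]$ whenever the expectation exists. In particular, $E\subseteq H(E)$. The next lemma converts the rank bound on covariances into a bound on conditional means. The idea of perturbing a generic member of a linear space of matrices comes from the theory of spaces of bounded rank \cite{Fla}.

\begin{lemma}\label{lem:one}
We have $\dim H(E)\le r$. If $\dim H(E)=r$, then every matrix $\bE[f(Y)XX^T]$ acts on $H(E)^\perp$ as a multiple of the identity.
\end{lemma}

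\begin{proof}
Put $\tilde X:=(1,X^T)^T$, $e_0:=(1,0,\dots,0)^T\in\bR^{n+1}$, $J:=\mathrm{diag}(0,S)$ and
\[
M(f):=\bE[f(Y)\tilde X\tilde X^T],\qquad D(y):=\bE[\tilde X\tilde X^T\,|\,Y=y].
\]
Let $\cV$ be the linear space of all $M(f)$ with $f$ real and bounded. A linear relation holds on $\cV$ if and only if it holds for $D(Y)$ almost surely. In particular, $D(Y)\in\cV$ almost surely.

Let $\Lambda\subseteq\bC^{n+1}$ be the $(p+1)$-dimensional space of those $\lambda$ for which $\lambda^T\tilde X$ is an affine function of $Y$. We denote this function by $\lambda(Y)$. Finally, let
\[
\cK_*:=\{\ell\in\bC^{n+1}:\bE[\ell^T\tilde X\,|\,Y]=0\}.
\]
Since $X$ is centred, $\cK_*$ is the complexification of $\{0\}\times H(E)^\perp$. For $\lambda\in\Lambda\setminus\{0\}$ we have $\lambda(Y)\ne0$ almost surely and $\lambda^TD(Y)\ell=\lambda(Y)\bE[\ell^T\tilde X\,|\,Y]$. Therefore, for such $\lambda$,
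\begin{equation}\label{eq:nozero}
\lambda^TD\ell=0\ \text{ for all }D\in\cV\quad\Longleftrightarrow\quad\ell\in\cK_* .
\end{equation}

\emph{Step 1: a smooth multiple eigenvalue.}
The set $\cU:=\{M(f):\inf f>0\}$ is open in $\cV$. By Lyapunov's theorem \cite[Theorem 5.5]{Rudin}, the range of a non-atomic finite-dimensional vector measure is compact and convex. Since $Y$ has no atoms and $M(f)=\int_0^{\sup f}M(\1_{\{f>t\}})\,dt$, every $M\in\cU$ is a positive multiple of some $M(\1_{B_1})$. The Schur complement $\hat M$ of the corner entry $e_0^TMe_0>0$ is then a positive multiple of $\Var_B[X]$.

Deleting the first coordinate maps $\ker(M-kJ)$ isomorphically onto $\ker(\hat M-kS)$. Hence $J$ is positive definite on $\ker(M-kJ)$, and by $(R_{p,r})$ there is $k$ with
\begin{equation}\label{eq:mult}
\dim\ker(M-kJ)\ge n-r\ge2 .
\end{equation}
The number of distinct eigenvalues of the symmetric matrix $S^{-1/2}\hat MS^{-1/2}$ is bounded and lower semicontinuous in $M$. It is thus locally constant on an open dense set $\cU_0\subseteq\cU$. Near each point of $\cU_0$ the multiplicities are constant, and so the eigenvalues and the eigenspaces depend smoothly on $M$.

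\emph{Step 2: an isotropic subspace.}
Let $M\in\cU_0$, let $k$ satisfy \eqref{eq:mult}, and put $N:=M-kJ$. Suppose that $\ker N\not\subseteq\cK_*$. Choose real $J$-orthonormal vectors $\ell_1,\ell_2\in\ker N$ with $\ell_1\notin\cK_*$, and set $\ell:=\ell_1+i\ell_2$. Then $\ell\notin\cK_*$, $\ell^TJ\ell=0$ and $\bar\ell^{\,T}J\ell=2$. Extend $k$ and $\ell$ smoothly to nearby points of $\cV$, keeping the equation $N\ell=0$. Differentiating it twice along the line $M+tD$, where $D\in\cV$, we get
\begin{equation}\label{eq:diff}
(D-k'J)\ell+N\ell'=0,\qquad -k''J\ell+2(D-k'J)\ell'+N\ell''=0 .
\end{equation}
Multiplying the first equation by $\ell^T$ and by $\bar\ell^{\,T}$ gives
\begin{equation}\label{eq:first}
\ell^TD\ell=0,\qquad \bar\ell^{\,T}D\ell=2k'.
\end{equation}
Multiplying the second by $\ell^T$ gives $\ell^T(D-k'J)\ell'=0$. By the first equation, this means that $\ell'^TN\ell'=0$.

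The vector $\ell'=\ell'(D)$ is linear in $D$. By polarisation, the complex span $\cW$ of all $\ell'(D)$ is totally isotropic for the symmetric bilinear form $N$. Consequently,
\[
2\dim N\cW\le\rank N\le r+1\le2p+1 .
\]
Thus $\dim N\cW<\dim\Lambda$, and some $\lambda\in\Lambda\setminus\{0\}$ satisfies $\lambda^TN\cW=0$. By \eqref{eq:diff} and \eqref{eq:first},
\begin{equation}\label{eq:exc}
\lambda^TD\ell=c\;\bar\ell^{\,T}D\ell\qquad\text{for all }D\in\cV,
\end{equation}
where $c:=\lambda^TJ\ell/2$. By \eqref{eq:nozero}, $c\ne0$.

\emph{Step 3: concentrating the benchmark.}
For almost every $y$, the law of $X$ given $Y=y$ has a density on the fibre, so that $\ker D(y)\subseteq\Lambda$. Moreover, $\lambda^TD(y)=\lambda(y)\,e_0^TD(y)$ for all $\lambda\in\Lambda$. Fix $y_0$ with these two properties such that $D_0:=D(y_0)$ lies in the support of the law of $D(Y)$. Averaging $D(Y)$ over the events $\{\|D(Y)-D_0\|<\varepsilon\}$ shows that $D_0$ belongs to the closure of $\cU$, hence of $\cU_0$. We claim that
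\begin{equation}\label{eq:claim}
\ker(M-kJ)\subseteq\cK_*
\end{equation}
for all $M\in\cU_0$ close to $D_0$ and all $k$ satisfying \eqref{eq:mult}.

If not, Step 2 applies along a sequence $M_j\to D_0$ and produces $\ell_j,\lambda_j,c_j$. Rescale them so that $|\ell_j|=|\lambda_j|=1$ and \eqref{eq:exc} still holds. Let $z_j$ be the component of $\ell_j/c_j$ in a fixed complement of $\cK_*$. Note that $e_0\in\Lambda$ and $e_0^TM_j\ell_j=0$, because $e_0^TJ=0$. By \eqref{eq:nozero}, \eqref{eq:first} and \eqref{eq:exc}, for all $D\in\cV$,
\begin{equation}\label{eq:seq}
\ell_j^TD\ell_j=0,\qquad \lambda_j^TDz_j=\bar\ell_j^{\,T}D\ell_j,\qquad e_0^TM_jz_j=0 .
\end{equation}
By \eqref{eq:nozero} and compactness, the functional $D\mapsto\lambda_j^TDz_j$ has norm at least $\delta|z_j|$, with $\delta>0$ independent of $j$. The middle identity thus shows that $(z_j)$ is bounded. Passing to a subsequence, let $(\ell_j,\lambda_j,z_j)\to(\ell,\lambda,z)$. Then \eqref{eq:seq} gives
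\[
\bar\ell^{\,T}D_0\ell=\lambda^TD_0z=\lambda(y_0)\,e_0^TD_0z=0 .
\]
As $D_0$ is positive semidefinite, $\ell\in\ker D_0\subseteq\Lambda$. The limit of the first identity in \eqref{eq:seq} now reads $\ell(Y)^2=0$ almost surely. This contradicts $|\ell|=1$ and proves \eqref{eq:claim}.

\emph{Step 4: conclusion.}
From \eqref{eq:mult} and \eqref{eq:claim} we get $n-r\le\dim\cK_*=n-\dim H(E)$. Suppose that equality holds. Then the linear space of those $D\in\cV$ for which $(D-kJ)\cK_*=0$ for some $k$ contains a non-empty open set, so it is all of $\cV$. Taking $D=M(1)=\Id$ shows that $S$ acts on $H(E)^\perp$ as a multiple of the identity. Taking $D=M(f)$ gives the assertion for bounded $f$. By approximation it holds whenever the expectation exists.
\end{proof}

We now let the benchmark vary. In case 1) of Theorem~\ref{th:main}, let $\cH$ consist of the real and imaginary parts of the characteristic function of $X$. In case 2), let $\cH$ consist of the polynomials $\xi\mapsto\bE[(\xi^TX)^j]$, $j\ge2$. In both cases, an orthogonal map preserving every $h\in\cH$ preserves the law of $X$. Put
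\[
G(\xi):=\spn\{\xi,\ \nabla h(\xi):h\in\cH\}.
\]
If $\xi\in E$, then $G(\xi)\subseteq H(E)$. Lemma~\ref{lem:one} therefore gives
\begin{equation}\label{eq:sum}
\dim\bigl(G(\xi_1)+\dots+G(\xi_p)\bigr)\le r\qquad\text{for all }\xi_1,\dots,\xi_p\in\bR^n .
\end{equation}
By an \emph{admissible set} we mean $\bR^n$ in case 1), and any non-empty open set in case 2). Part (a) of the next lemma is a variant of the argument of \cite{Eaton}.

\begin{lemma}\label{lem:greedy}
\begin{enumerate}[(a)]
\item Let $\Omega$ be admissible and let $\dim L\le n-2$. If $G(\xi)\subseteq L+\bR\xi$ for all $\xi\in\Omega\setminus L$, then $L$ is an axis.
\item Let $\Omega_1,\dots,\Omega_p$ be admissible. For $\xi\in\Omega_1$, let $G_1(\xi)\supseteq G(\xi)$ be the span of a family of continuous vector fields. For $\xi_i\in\Omega_i$, put $L_0:=\{0\}$ and
\[
L_j:=G_1(\xi_1)+G(\xi_2)+\dots+G(\xi_j),
\]
and suppose that always $\dim L_p\le r$. Let $(d_0,\dots,d_p)$ be the lexicographic maximum of $(\dim L_0,\dots,\dim L_p)$. Then it is attained on an open set of tuples. If $d_{j+1}\le d_j+1$ for some $0\le j<p$, then $X$ is $(r-p)$-elliptical.
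\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $v,w\perp L$ and $h\in\cH$, the function $(v^T\xi)\,\partial_wh(\xi)-(w^T\xi)\,\partial_vh(\xi)$ vanishes on $\Omega\setminus L$. It then vanishes everywhere, by continuity in case 1) and because it is a polynomial in case 2). Hence $h$ is invariant under the rotations of $L^\perp$. These act transitively on the spheres of $L^\perp$, so $h$ is invariant under its whole orthogonal group.

(b) Each $\dim L_j$ is lower semicontinuous, which gives the openness. Take a maximising tuple and replace $\xi_{j+1}$ by any $\xi\in\Omega_{j+1}\setminus L_j$. This does not change $L_0,\dots,L_j$, so
\[
\dim(L_j+G(\xi))\le d_{j+1}\le d_j+1 .
\]
As $\xi\in G(\xi)\setminus L_j$, we get $G(\xi)\subseteq L_j+\bR\xi$. By (a), $L_j$ is an axis, and hence so is $L_p$. Since $L_p$ contains $\xi_1,\dots,\xi_p$, Lemma~\ref{lem:axes} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
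By \eqref{eq:sum}, we may use Lemma~\ref{lem:greedy}(b) with $G_1=G$ and $\Omega_i=\bR^n$. We are done unless all the increments $d_{j+1}-d_j$ are at least $2$. Since $d_p\le r\le2p$, this can happen only if $r=2p$ and $d_j=2j$ for all $j$. This settles case 1).

In the remaining situation we are in case 2), and $\dim G(\xi)\le2$ for all $\xi$. Choose open balls $\Omega_1,\dots,\Omega_p$ whose product consists of maximising tuples. Shrinking $\Omega_1$, we find one polynomial $h\in\cH$ such that $G(\xi)=\spn(\xi,\nabla h(\xi))$ on $\Omega_1$.

For tuples in this product, $L_p$ is the direct sum of the planes $G(\xi_i)$. As $G(0)=\{0\}$, the space $E:=\spn(\xi_1,\dots,\xi_p)$ has dimension $p$. By Lemma~\ref{lem:one}, $H(E)=L_p$. The Hessian $\nabla^2h(\xi_1)$ has the form $\bE[f(Y)XX^T]$, so by the same lemma it acts on $L_p^\perp$ as multiplication by a number $\kappa$. Since $L_p$ has constant dimension, it depends smoothly on the tuple, and so does $\kappa$. For fixed $\xi_1$, the number $\kappa$ is one of finitely many eigenvalues. By connectedness, $\kappa=\kappa(\xi_1)$ depends only on $\xi_1$. Put
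\[
G_1(\xi):=G(\xi)+\mathrm{range}\bigl(\nabla^2h(\xi)-\kappa(\xi)\Id\bigr),\qquad\xi\in\Omega_1 .
\]
By symmetry of the Hessian, $G_1(\xi_1)\subseteq L_p$. Thus replacing $G(\xi_1)$ by $G_1(\xi_1)$ does not change $L_p$.

Suppose first that $G_1(\xi)\ne G(\xi)$ for some $\xi\in\Omega_1$. We use Lemma~\ref{lem:greedy}(b) again, with this $G_1$ and these balls. Now $d_1\ge3$ and $d_p=2p$, so some increment is at most $1$, and $X$ is $p$-elliptical.

Suppose next that $G_1=G$ on $\Omega_1$. Put $w(\xi):=\nabla h(\xi)-\kappa(\xi)\xi$ and $u:=w/|w|$, so that $G(\xi)=\spn(\xi,u(\xi))$. For every $v\in\bR^n$,
\[
\partial_vw=(\nabla^2h-\kappa\,\Id)v-(\partial_v\kappa)\,\xi\in G(\xi).
\]
Hence the range of the derivative of $u$ lies in the line $G(\xi)\cap u(\xi)^\perp$. If this derivative were non-zero at some point, it would have rank one nearby. By the constant rank theorem we could write locally $u=\zeta\circ s$, with a real-valued submersion $s$ and a regular curve $\zeta$. Then
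\[
\xi\in G(\xi)=\spn\bigl(\zeta(s(\xi)),\zeta'(s(\xi))\bigr),
\]
so a level set of $s$ would lie in a plane. This is impossible, since the level set has dimension $n-1\ge3$. Therefore $u$ is constant on $\Omega_1$. By Lemma~\ref{lem:greedy}(a), $\bR u$ is an axis. So $X$ is $1$-elliptical, and in particular $p$-elliptical.
\end{proof}

Since $E\subseteq H(E)$, Lemma~\ref{lem:one} also shows that $(R_{p,r})$ is impossible for $r<p\le n-2$. Moreover, Theorem~\ref{th:main} characterises each of our classes with second moments only: for $n\ge2m+3$, a vector with a density is $m$-elliptical if and only if it has property $(R_{m+1,2m+1})$.

\section{Sharpness of the threshold}\label{sec:sharp}

Neither restriction in Theorem~\ref{th:main} can be removed, for any $p$ and in any admissible dimension. Below, $e_1,\dots,e_n$ is the canonical basis of $\bR^n$.

\begin{theorem}\label{th:sharp}
Let $1\le p\le r\le n-2$.
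\begin{enumerate}[1)]
\item If $r=2p$, there is a vector with a smooth density and all moments finite which has property $(R_{p,r})$.
\item If $r>2p$, there is a vector with a smooth, strongly log-concave density (hence determined by its moments) which has property $(R_{p,r})$.
\end{enumerate}
In both cases one can take $S=\Sigma$ and arrange that the vector is not $m$-elliptical for any $m\le n-2$.
\end{theorem}

\begin{proof}
1) We use a cosine perturbation of the kind familiar from the moment problem. Let $\eta$ be a radial probability density in the Schwartz class whose Fourier transform is supported in $\{|\xi|\le1/n\}$. A normalised square of the Fourier transform of a radial bump function will do. Let $X$ have the density
\[
\eta(x)\Bigl(1+\frac1n\sum_{j=1}^n\cos(jx_j)\Bigr).
\]
The Fourier transform of $\eta(x)\cos(jx_j)$ is supported in $C_j\cup(-C_j)$, where $C_j$ is the closed ball with centre $je_j$ and radius $1/n$. It vanishes near $0$, so the above function is a probability density with the same moments as $\eta$. In particular, $\mu=0$ and $\Sigma$ is scalar.

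Any vectors $\xi_j\in C_j$, $j=1,\dots,n$, are linearly independent, because their matrix differs from $\mathrm{diag}(1,\dots,n)$ by a matrix of norm at most $1/\sqrt n$. Hence a $p$-dimensional subspace $E$ meets $C_j$ only for $j$ in a set $I$ with at most $p$ elements. For $j\notin I$, the Fourier transform of $\eta(x)\cos(jx_j)$ vanishes in a neighbourhood of $E$. So for every polynomial $Q$, the image of the measure $Q(x)\eta(x)\cos(jx_j)\,dx$ under $P_E$ is zero.

Consequently, for conditioning sets determined by $P_EX$, neither $\bP[B]$ nor $\Var_B[X]$ changes if we delete the terms with $j\notin I$. The remaining density has the same $\mu$ and $\Sigma$, and it has the axis $\spn\{e_j:j\in I\}$. Theorem~\ref{th:formula} gives the rank bound $2p$. On the other hand, an orthogonal map preserving the law of $X$ must send each $e_j$ to $\pm e_j$. There are finitely many such maps, so no axis has dimension at most $n-2$.

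2) Let $\varphi$ be the standard normal density on $\bR^n$. Choose non-zero smooth functions $g_j$ with compact support in $(j,j+1)$ and with $\int g_j(|x|)|x|^2\varphi(x)\,dx=0$. For small $\varepsilon>0$,
\[
\varphi(x)\Bigl(1+\varepsilon\sum_{j=1}^ng_j(|x|)\,x_j\Bigr)
\]
is a strongly log-concave density with $\mu=0$ and $\Sigma=\Id$. An orthogonal map preserving it fixes every $e_j$, so it is the identity.

Let $B$ be determined by $P_EX$, and write $x=y+z$ with $y\in E$ and $z\in E^\perp$. The part of the density which is even in $z$ depends only on $y$ and $|z|$. The odd part does not contribute to the second moments of $z$ on $B$. Hence, for a suitable $k$, the bilinear form $\bE_B[XX^T]-k\,\Id$ vanishes on $E^\perp\times E^\perp$, and so has rank at most $2p$. Subtracting $\bE_B[X]\bE_B[X]^T$ gives $\rank(\Var_B[X]-k\,\Id)\le2p+1\le r$.
\end{proof}

We do not classify the distributions with property $(R_{p,r})$ in the two situations of Theorem~\ref{th:sharp}.

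\section{Tail covariance matrices and the normal case}\label{sec:tail}

In the original setting $p=r=1$, Theorem~\ref{th:main} already shows that \eqref{eq:JP} cannot hold beyond the elliptical class, even with arbitrary coefficients. Here we obtain this conclusion from the tails alone and without a density. The step with level sets below is a low-regularity form of the classical argument for totally umbilical hypersurfaces.

\begin{theorem}\label{th:tail}
Let $n\ge3$ and suppose that every hyperplane has probability zero under the law of $X$. Then $X$ is elliptical if and only if for every half-space $B=\{\xi^TX>t\}$ of positive probability there is $k\in\bR$ with $\rank(\Var_B[X]-k\Sigma)\le1$.
\end{theorem}

\begin{proof}
Necessity follows from \eqref{eq:JP}. For sufficiency, let $X$ be standardised. For $\xi\ne0$ and $B=\{\xi^TX>t\}$, put
\[
\alpha:=\bP[B],\qquad b:=\bE[X\1_B],\qquad Q:=\bE[XX^T\1_B].
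\]
These are continuous functions of $(\xi,t)$. We work on the set $\{0<\alpha<1\}$. It is connected, because for each $\xi$ its section is an interval containing $t=0$. On this set $\xi^Tb>0$. By assumption,
\[
Q-\frac{bb^T}{\alpha}=k_+\Id+\Delta_+,\qquad
\Id-Q-\frac{bb^T}{1-\alpha}=k_-\Id+\Delta_-,
\]
where $\rank\Delta_\pm\le1$. The numbers $k_\pm$ are the second largest eigenvalues of the left-hand sides, so $k_\pm$ and $\Delta_\pm$ are continuous. With $\sigma:=1-k_+-k_-$, we get
\begin{equation}\label{eq:three}
\sigma\,\Id=\Delta_++\Delta_-+\frac{bb^T}{\alpha(1-\alpha)} .
\end{equation}

We claim that $\sigma=0$. For $n\ge4$ this follows by comparing ranks. Let $n=3$. At a point where $\sigma\ne0$, the ranges of the three terms in \eqref{eq:three} are independent lines. Applying \eqref{eq:three} to $b$ then gives $\Delta_\pm b=0$ and $\sigma=|b|^2/(\alpha(1-\alpha))$. The continuous function $\sigma\alpha(1-\alpha)/|b|^2$ thus takes only the values $0$ and $1$, so it is constant. Suppose that it equals $1$, and take $t=0$ and $|\xi|=1$. The range of $\Delta_+$ is a line orthogonal to $b$, so it does not contain $\xi$. Its projection onto $\xi^\perp$ is a continuous tangent line field on the two-dimensional sphere, and no such field exists. This proves the claim.

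Two rank-one symmetric matrices with different ranges have a sum of rank two. So \eqref{eq:three} with $\sigma=0$ forces $\Delta_+$ to be a multiple of $bb^T$. Therefore
\begin{equation}\label{eq:Q}
Q=k_+\Id+\nu\,bb^T\qquad\text{for some scalar }\nu=\nu(\xi,t).
\end{equation}

Now fix $t=1$ and consider
\[
\Psi(\xi):=\bE\bigl[(\xi^TX-1)_+\bigr],\qquad \Phi(\xi):=\tfrac12\bE\bigl[(\xi^TX-1)_+^2\bigr].
\]
These functions are of class $C^1$ and $C^2$ respectively, with $\nabla\Psi=b$, $\nabla\Phi=Q\xi-b$ and $\nabla^2\Phi=Q$. The function $\Psi$ is convex, vanishes at $0$ and tends to infinity as $|\xi|\to\infty$. For $s>0$, the set $\Gamma_s:=\{\Psi=s\}$ is thus the boundary of a convex body. On it $0<\alpha<1$, so it is a connected $C^1$ hypersurface with normal $b\neq0$.

By \eqref{eq:Q}, $\nabla^2\Phi\,v=k_+v$ for all vectors $v$ tangent to $\Gamma_s$. Locally, $\Gamma_s$ is a graph over a box in $n-1\ge2$ of the coordinates, say $\xi_1,\dots,\xi_{n-1}$. Let $F_i$ be the restriction of $\partial_i\Phi$ to $\Gamma_s$, written in these coordinates. Then $\partial F_i/\partial\xi_j=k_+\delta_{ij}$ for $i,j\le n-1$. Hence $F_i$ depends only on $\xi_i$, and $k_+=F_1'(\xi_1)=F_2'(\xi_2)$ is locally constant. It follows that $k_+$ and
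\[
\nabla\Phi-k_+\xi=(\nu\,b^T\xi-1)\,b
\]
are constant on $\Gamma_s$. The normal $b$ takes all directions, so this constant vector is zero.

Thus $\nabla\Phi(\xi)$ is parallel to $\xi$ where $\Psi>0$. Where $\Psi=0$ we have $\nabla\Phi=0$. So $\Phi$ is radial. By scaling, $\bE[(\theta^TX-t)_+^2]$ does not depend on the unit vector $\theta$, for any $t>0$. Differentiating twice in $t$, we see that neither does $\bP[\theta^TX>t]$. Using also $-\theta$, we conclude that all the variables $\theta^TX$ have the same law. Hence $X$ is spherical.
\end{proof}

For $n=2$ the rank condition is empty. For $n=3$ the assumption on hyperplanes cannot be dropped. Indeed, if $X$ is uniform on the vertices of a regular tetrahedron, then $\Sigma$ is scalar and every conditional covariance matrix is a multiple of an orthogonal projection, so it has a repeated eigenvalue.

Finally, we obtain the converse of the normal formula \cite[Corollary 5.1]{JP17}, in which $k\equiv1$.

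\begin{corollary}
Under the assumptions of Theorem~\ref{th:tail}, $X$ is normal if and only if $\rank(\Var_B[X]-\Sigma)\le1$ for every half-space $B$ of positive probability.
\end{corollary}

\begin{proof}
For normal $X$ we have $k\equiv1$ in \eqref{eq:JP}. Conversely, the rank condition and Theorem~\ref{th:tail} show that $X$ is elliptical. Comparison with \eqref{eq:JP} shows that $(k(B)-1)\Sigma$ has rank at most $2<n$, so $k(B)=1$ for all half-spaces. By Proposition~\ref{pr:K}, each standardised benchmark $V$ satisfies
\[
\bE[g(V)]=\bE\Bigl[V^2\int_0^1g(uV)\,du\Bigr]
\]
for indicators $g$ of half-lines, and hence for all bounded Borel $g$. For $g(s)=e^{i\tau s}$ this is the equation $\phi'(\tau)=-\tau\phi(\tau)$ for the characteristic function $\phi$ of $V$. So $V$ is standard normal, and $X$ is normal.
\end{proof}

\end{document}
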